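# A Constant-Factor Minimax Theory for Estimation under Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how well a parameter can be estimated from a mean vector observed in sub-Gaussian noise of unknown law. The parameter set and the metric loss are arbitrary. Earlier constant-factor answers required a scalar target, the Euclidean loss, or a special parameter set. We prove that a tournament of pairwise affine tests is always minimax up to constants, and that a geometric quantity, the *separation width*, gives the largest tolerable noise level at every accuracy and every failure probability up to $1/8$. This yields formulas for the minimax risk of every convex set in every norm, and of every solid set in every absolute norm. Finally, we show that Gaussian noise need not be least favorable. In dimension $d$, ignorance of the noise law costs a factor $O(d^{1/4})$ in the noise level, and this is sharp even for convex sets.

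## 1 Introduction

*Constrained estimation* asks for a parameter $\theta$ in a known set $\Theta$, given an observation $Y=x_\theta+\xi\in\mathbb R^d$. Sparse regression, shape-constrained regression, linear inverse problems and prediction under covariate shift all take this form. The loss often differs from the Euclidean distance between mean vectors, which is the geometry in which the data are informative. Upper bounds commonly assume only that $\xi$ is a sub-Gaussian vector, while lower bounds take $\xi$ to be Gaussian.

General constant-factor theories exist in two situations. For a *scalar* linear target over a convex set, a modulus of continuity gives the minimax risk (Donoho, 1994). For the *Euclidean* loss, local entropy does (Birgé, 1983; Neykov, 2023; Prasadan and Neykov, 2024). For vector targets in other norms, the closest theory loses logarithmic factors and restricts both the set and the norm (Juditsky and Nemirovski, 2020). This leaves a basic question.

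> *Does one geometric quantity characterize estimation, up to universal constants, for every parameter set and every metric loss?*

In all these results the Gaussian lower bound matches, or nearly matches, the sub-Gaussian upper bound. It is natural to expect this in general.

> *Is Gaussian noise always least favorable, at least when the parameter set is convex?*

We show that the first answer is yes and the second is no.

1. We prove that the *affine tournament* (1) is minimax up to universal constants on every problem, and we characterize its performance by the separation width (Theorems 1 and 4). Two explicit consequences follow.
   - (Theorem 2) A single fixed-point formula gives the risk of every convex set in every seminorm.
   - (Theorem 3) A random-rectangle formula gives the risk of every solid set in every absolute norm, without convexity.
2. We show that sub-Gaussian noise of level $\sigma$ is, up to a constant, no harder than Gaussian noise of level $(2d)^{1/4}\sigma$, and that the exponent is sharp for convex sets. At equal noise levels, the two risks can differ by a factor of order $d^{1/12}$ (Theorem 5).

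**Table 1.** Characterizations of the minimax risk under sub-Gaussian noise.

| Result | Parameter set | Loss | Gap between the bounds |
|---|---|---|---|
| Donoho (1994) | convex | scalar linear target | constant |
| Prasadan and Neykov (2024) | star-shaped | Euclidean | constant |
| Juditsky and Nemirovski (2020) | ellitopes, spectratopes | norms of similar structure | logarithmic |
| Theorems 1 and 4 | arbitrary | any pseudometric | constant in risk and in $\sigma$ |
| Theorem 2 | convex | any seminorm | constant |
| Theorem 3 | solid | any absolute norm | constant |

### 1.1 Organization of This Paper

Section 2 recalls sub-Gaussian vectors, and Section 3 states the framework. Section 4 presents the algorithm and its guarantees. Section 5 derives explicit rates. Section 6 gives the matching lower bounds and the comparison with Gaussian noise. Section 7 concludes, and the appendices contain all proofs.

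### 1.2 Related Works

**Moduli of Continuity.** Two-point lower bounds are tight for scalar affine functionals over convex classes (Donoho and Liu, 1991; Donoho, 1994). Polyanskiy and Wu (2019) explain this by convex duality. We also obtain an estimator by dualizing a lower bound, but ours involves a random pair of parameters and a choice of noise law.

**Vector Targets.** Donoho, Liu and MacGibbon (1990) reduce certain orthosymmetric problems with quadratic loss to their hardest rectangular subproblems. Donoho and Johnstone (1994) treat $\ell_p$ balls in $\ell_q$ loss. The polyhedral estimates of Juditsky and Nemirovski (2020) combine linear contrasts, under the same noise assumption as ours. For the related problem of convex offline bandits, a recent preprint (arXiv:2612.44285) gives a characterization up to doubly logarithmic factors.

**Estimation by Testing.** Tournaments go back to Le Cam (1973) and Birgé (1983). Baraud, Birgé and Sart (2017) minimize a supremum of antisymmetric test statistics. Mao and Zhang (2024, Theorem 1) maximize loss plus a log-likelihood ratio over rival models, and bound the loss by the value of that objective. Our rule combines these devices and optimizes over all affine tests.

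**Comparison and Symmetrization.** Our upper bounds rest on the comparison theorem of Talagrand (1987), in the convex-order form obtained by van Handel (2025) from an argument of Liu (2025). Exchanging signal and noise, as in Appendix C.2, is the symmetrization idea from arbitrarily varying channels (Csiszár and Narayan, 1988).

## 2 Preliminaries on Sub-Gaussian Vectors

Throughout, $g$ is a standard Gaussian vector. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

We write $\xi\in\mathrm{SG}(\sigma)$ if $\mathbb E e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|_2^2/2}$ for all $u$. For a nonempty $A\subseteq\mathbb R^d$, put
$$h_A(y)=\sup_{a\in A}\langle a,y\rangle,\qquad w(A)=\mathbb E h_A(g),\qquad \operatorname{rad}(A)=\sup_{a\in A}\|a\|_2 .$$
By the majorizing measure theorem, the width $w(A)$ is equivalent to Talagrand's functional $\gamma_2(A)$, which depends only on Euclidean distances in $A$.

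**Lemma 1** (Talagrand, 1987; van Handel, 2025). *There is a universal $\kappa\ge1$ such that $\mathbb Ef(\xi)\le\mathbb Ef(\kappa\sigma g)$ for every $\xi\in\mathrm{SG}(\sigma)$ and every convex $f:\mathbb R^d\to\mathbb R$.*

## 3 Framework: Estimation with Unknown Sub-Gaussian Noise

A *problem* consists of a pseudometric space $(\mathcal Z,\rho)$, a nonempty set $\Theta\subseteq\mathcal Z$, and a map $\theta\mapsto x_\theta\in\mathbb R^d$. At noise level $\sigma>0$, the protocol has two steps.

1. **Observation.** Nature selects $\theta\in\Theta$ and a law in $\mathrm{SG}(\sigma)$, draws $\xi$ from that law, and reveals $Y=x_\theta+\xi$.
2. **Estimation.** Knowing the problem and $\sigma$, the learner returns a possibly randomized $\hat\theta(Y)\in\mathcal Z$.

The minimax risk is
$$R(\sigma)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta}\ \sup_{\xi\in\mathrm{SG}(\sigma)}\mathbb E\rho(\hat\theta,\theta).$$
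The problem is *$(r,\delta)$-estimable at level $\sigma$* if some estimator has $\mathbb P(\rho(\hat\theta,\theta)>r)\le\delta$ against every choice of nature. We write $G_p(\sigma)$ for the minimax value of $(\mathbb E\rho(\hat\theta,\theta)^p)^{1/p}$ when the noise is known to be $\sigma g$.

**Example 1** (Linear Problems). We call a problem *linear* if $\mathcal Z$ is a vector space, $x_\theta$ is linear in $\theta$, and $\rho(\theta,\theta')=\|\theta-\theta'\|$ for a seminorm. Fixed-design regression, with error measured on a different design, is a linear problem.

**On the Noise Class.** The coordinates of $\xi$ may be dependent, and its law may depend on $\theta$. Our general lower bounds use both freedoms. They make no claim about exactly Gaussian noise, for which the answer can differ (Theorem 5).

## 4 Algorithm: The Affine Tournament

A *test system* is a family $\ell$ of affine functions $\ell_{\theta\theta'}:\mathbb R^d\to\mathbb R$ with $\ell_{\theta\theta'}=-\ell_{\theta'\theta}$. A positive value of $\ell_{\theta\theta'}$ is evidence for $\theta'$ against $\theta$. The affine tournament returns
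$$\boxed{\ \hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}q_\theta(Y),\qquad q_\theta(y)=\sup_{\theta'\in\Theta}\big[\rho(\theta,\theta')+\ell_{\theta\theta'}(y)\big],\ }\tag{1}$$
where the minimum is taken to within an arbitrarily small tolerance. Gaussian log-likelihood ratios form one test system. The algorithm uses a system that nearly attains the following infimum.

**Definition 1.** The *tournament coefficient* is
$$\Gamma(\sigma)=\inf_\ell\ \sup_{\theta\in\Theta}\ \mathbb E\,q_\theta(x_\theta+\sigma g).$$

For finite $\Theta$, this is a finite-dimensional convex program.

### 4.1 Guarantees of the Affine Tournament

Our main complexity measure is a geometric counterpart of $\Gamma$.

**Definition 2.** An *$r$-separator* is a map $a:\Theta^2\to\mathbb R^d$ with $a(\theta,\theta')=-a(\theta',\theta)$ and
$$\langle a(\theta,\theta'),x_{\theta'}-x_\theta\rangle\ge1\qquad\text{whenever }\rho(\theta,\theta')>r .$$
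Let $A_\theta=\{a(\theta,\theta'):\theta'\in\Theta\}$. For $\delta\in(0,1]$, the *separation width* is
$$s_\delta(r)=\inf_{r\text{-separators}}\ \sup_{\theta\in\Theta}\Big[w(A_\theta)+\sqrt{\log(1/\delta)}\,\operatorname{rad}(A_\theta)\Big],$$
with $\inf\emptyset=\infty$. We abbreviate $s(r)=s_1(r)$.

Thus each distant pair must agree on a direction that separates it, and the directions used by any one parameter must form a set of small width.

**Theorem 1.** *For every problem and all $\sigma,r>0$ and $\delta\in(0,1)$:*

*(a) $R(\sigma)\le\Gamma(\kappa\sigma)$, and the affine tournament approaches this bound.*

*(b) If $\sigma s_\delta(r)<1/(3\kappa)$, the problem is $(r,\delta)$-estimable at level $\sigma$.*

Section 6 shows that both statements are tight on every problem.

## 5 Explicit Rates under Convexity or Solidity

For convex sets, the separation width gives the risk through a fixed point.

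**Theorem 2.** *For every linear problem with convex $\Theta$,*
$$R(\sigma)\asymp\omega(\sigma):=\inf\{r>0:\ \sigma s(r)\le1\}.$$
*If also $\Theta=-\Theta$, then*
$$R(\sigma)\asymp K(\sigma):=\inf\big\{b+\sigma w(A):\ b\ge0,\ A=-A,\ \|\theta\|\le b+h_A(x_\theta)\text{ for all }\theta\in\Theta\big\}.$$

**Remark 1.** The second formula is a bias–variance trade-off over sets $A$ of linear contrasts. It extends Donoho's scalar trade-off, with Gaussian width in place of standard deviation.

Next take $\mathcal Z=\mathbb R^d$, $x_\theta=\theta$, and a norm as the loss. Absolute values, inequalities and minima $\wedge$ of vectors are coordinatewise. The set $\Theta$ is *solid* if $\theta\in\Theta$ and $|\theta'|\le|\theta|$ imply $\theta'\in\Theta$. A norm is *absolute* if $|u|\le|v|$ implies $\|u\|\le\|v\|$. Besov bodies, weak $\ell_p$ balls and structured-sparsity classes are solid.

**Theorem 3.** *For every solid set and every absolute norm,*
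$$\tfrac12B(\sigma)\le R(\sigma)\le4e\kappa B(\sigma),\qquad B(\sigma):=\mathbb E\sup_{\theta\in\Theta}\big\|\,|\theta|\wedge\sigma|g|\,\big\| .$$

In words, the risk is the expected radius of the intersection of $\Theta$ with the random rectangle $\prod_i[-\sigma|g_i|,\sigma|g_i|]$. Under permutation symmetry the formula becomes deterministic and also holds for exactly Gaussian noise. Let $\theta^*$ be the decreasing rearrangement of $|\theta|$.

**Proposition 1.** *If the set and the norm in Theorem 3 are permutation invariant, then*
$$G_1(\sigma)\asymp R(\sigma)\asymp\sup_{\theta\in\Theta}\Big\|\big(\theta_i^*\wedge\sigma\sqrt{\log(ed/i)}\big)_{i\le d}\Big\| .$$

## 6 Matching Our Guarantees with Lower Bounds

Our lower bounds exhibit an observation that has two valid explanations.

**Definition 3.** A *$\sigma$-confusion* is a random triple $(\theta,\theta',Y)\in\Theta^2\times\mathbb R^d$ such that $Y-x_\theta\in\mathrm{SG}(\sigma)$ conditionally on $\theta$, and $Y-x_{\theta'}\in\mathrm{SG}(\sigma)$ conditionally on $\theta'$.

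Any guarantee for an estimator applies to both explanations. By the triangle inequality, every $\sigma$-confusion therefore satisfies
$$\mathbb E\rho(\theta,\theta')\le2R(\sigma).\tag{2}$$
If the problem is $(r,\delta)$-estimable at level $\sigma$, it also satisfies
$$\mathbb P(\rho(\theta,\theta')>2r)\le2\delta.\tag{3}$$

### 6.1 Lower Bounds for Arbitrary Parameter Sets

Confusions are dual to test systems (Lemma 2 in Appendix A). This gives the converse of Theorem 1.

**Theorem 4.** *For every problem and all $\sigma,r>0$ and $\delta\in(0,1/8]$:*

*(a) $R(\sigma)\ge\Gamma(\sigma)/2$.*

*(b) If the problem is $(r,\delta)$-estimable at level $\sigma$, then $\sigma s_\delta(2r)\le C$.*

Let $\sigma^\star(r,\delta)$ be the supremum of the levels at which the problem is $(r,\delta)$-estimable, or zero if there are none. Theorems 1 and 4 together give
$$\tfrac12\Gamma(\sigma)\le R(\sigma)\le\Gamma(\kappa\sigma),\qquad \frac{c}{s_\delta(r)}\le\sigma^\star(r,\delta)\le\frac{C}{s_\delta(2r)} .$$
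No factor depends on the dimension, cardinality or entropy of the problem.

### 6.2 Comparing Sub-Gaussian and Gaussian Noise

**Theorem 5.** *(a) Every problem satisfies $R(\sigma)\le\sqrt2\,G_2\big((2d)^{1/4}\sigma\big)$.*

*(b) There is a universal $c>0$ with the following property. Whenever $\varepsilon\in(0,1)$ and $c\varepsilon^3d^{1/4}\ge1$, there is a compact convex $\Theta\subset\mathbb R^d$, with $x_\theta=\theta$, for which*
$$R(1)\ge\tfrac12\qquad\text{and}\qquad G_2(S)\le\varepsilon\quad\text{for all }S\le c\varepsilon^3d^{1/4}.$$
*The loss is a multiple of the Euclidean distance on a subset of the coordinates.*

Fixing $\varepsilon$ shows that the exponent in (a) is sharp. Taking $\varepsilon\asymp d^{-1/12}$ shows that $R(1)\ge c\,d^{1/12}G_2(1)$ can occur. Hence no lower bound that is valid for Gaussian noise, including the usual local-entropy bound, characterizes $R$ over convex sets, even up to powers of $\log d$.

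The example has a simple mechanism. One block of coordinates reveals a low-dimensional subspace that nearly contains the target. Under Gaussian noise, the learner projects the other block onto that subspace. Dependent noise can tilt the estimated subspace toward the noise in the second block, which defeats the projection.

## 7 Conclusion

Pairwise affine tests are minimax up to constants for every metric estimation problem with unknown sub-Gaussian noise, and the separation width measures their power. The answer can differ polynomially from the Gaussian one.

A constant-factor geometric characterization for exactly Gaussian noise remains open in general, as does one for noise with independent coordinates. It would also be useful to compute good separators efficiently for implicitly described sets.

## References

- Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
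- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.
- E. Candès, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. *Comm. Pure Appl. Math.*, 2013.
- I. Csiszár and P. Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Trans. Inform. Theory*, 1988.
- *Decision-Entropy Modulus: Sharp Complexity Characterizations for Offline Bandits.* arXiv:2612.44285.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- D. Donoho and I. Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, 1994.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 1990.
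- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.
- A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electron. J. Stat.*, 2020.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
- J. Liu. Simple and sharp generalization bounds via lifting. arXiv preprint, 2025.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- C. Mao and Q. Zhang. A fast convergence theory for offline decision making. arXiv preprint, 2024.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.
- Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
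- A. Prasadan and M. Neykov. Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv preprint, 2024.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- R. van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Tools from Probability and Convex Duality

### A.1 Standard Facts

Facts (F1)–(F4) are standard; see Vershynin (2018). For (F5), see Lovász and Vempala (2007).

- **(F1)** Talagrand's comparison theorem: $\mathbb Eh_A(\xi)\le\kappa w(A)$ for finite $A$ and $\xi\in\mathrm{SG}(1)$, with $\kappa\ge1$ universal.
- **(F2)** Gaussian concentration: $h_A(g)-w(A)\in\mathrm{SG}(\operatorname{rad}A)$ for bounded $A$. In particular, $h_A(g)$ has variance at most $\operatorname{rad}(A)^2$, and its mean is within $\operatorname{rad}(A)$ of any median.
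- **(F3)** If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $f$ is $L$-Lipschitz, then $f(v)-\mathbb Ef(v)\in\mathrm{SG}(CL/\sqrt n)$.
- **(F4)** If $\mathcal G$ has $m$ rows of independent $N(0,1/m)$ entries and $T=-T$, then $\mathbb E\sup_{u\in T}\big|\|\mathcal Gu\|_2-\|u\|_2\big|\le Cw(T)/\sqrt m$.
- **(F5)** Marginals of log-concave laws are log-concave. A real log-concave variable $Z$ satisfies $\mathbb P(Z\ge\mathbb EZ)\ge1/e$.

### A.2 Proof of Lemma 1

We include the tensorization argument of Liu and van Handel for completeness. By scaling and monotone convergence, assume that $\sigma=1$ and $f(y)=\max_{t\in T}(\langle a_t,y\rangle+m_t)$ with $T$ finite. Let $t(y)$ be a maximizer and $\bar m=\mathbb Em_{t(\xi)}$. For $\varepsilon>0$, put
$$T_N=\Big\{(t_1,\dots,t_N)\in T^N:\ \sum_im_{t_i}\ge N(\bar m-\varepsilon)\Big\}.$$
Take independent copies $\xi_1,\dots,\xi_N$. Then $(t(\xi_i))_i\in T_N$ with probability tending to one. Every sum $\sum_i\langle a_{t_i},\xi_i\rangle$ is bounded in absolute value by $\max_t\|a_t\|_2\sum_i\|\xi_i\|_2$, whose $L^2$ norm is $O(N)$. Hence
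$$\mathbb E\max_{T_N}\sum_i\langle a_{t_i},\xi_i\rangle\ge N(\mathbb Ef(\xi)-\bar m)-o(N).$$
By (F1) in $\mathbb R^{Nd}$, the left side is at most
$$\mathbb E\max_{T_N}\sum_i\langle a_{t_i},\kappa g_i\rangle\le N(\mathbb Ef(\kappa g)-\bar m+\varepsilon).$$
Divide by $N$, then let $N\to\infty$ and $\varepsilon\to0$. ∎

### A.3 The Duality Lemma

Call a $\sigma$-confusion *regular* if the following hold.

- It is finitely supported, and $(\theta,\theta',Y)$ has the same law as $(\theta',\theta,Y)$.
- $Y=x_\theta+\sigma\mathbb E[g\mid\theta,\theta']$ for a standard Gaussian $g$ independent of $\theta$.
- The law of $g$ given $(\theta,\theta')$ is log-concave.

**Lemma 2.** *Let $L:\Theta^2\to[0,\infty)$ be symmetric and zero on the diagonal. Suppose that $\mathbb EL(\theta,\theta')\le t<\infty$ for every regular $\sigma$-confusion. Then some test system satisfies*
$$\mathbb E\sup_{\theta'\in\Theta}\big[L(\theta,\theta')+\ell_{\theta\theta'}(x_\theta+\sigma g)\big]\le t\qquad\text{for all }\theta\in\Theta.$$

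*Proof.* For finite $F\subseteq\Theta$, let
$$V_F(\ell)=\max_{\theta\in F}\mathbb E\max_{\theta'\in F}\big[L(\theta,\theta')+\ell_{\theta\theta'}(x_\theta+\sigma g)\big].$$
For an affine function $f$, define
$$N_{\theta\theta'}(f)=\mathbb E\big(f(x_\theta+\sigma g)\big)_++\mathbb E\big(-f(x_{\theta'}+\sigma g)\big)_+ .$$
This is continuous, positively homogeneous, and positive for $f\ne0$. Its sublevel sets are therefore compact. The term $\theta'=\theta$ in $V_F$ vanishes and $L\ge0$, so
$$N_{\theta\theta'}(\ell_{\theta\theta'})\le2V_F(\ell)\qquad(\theta,\theta'\in F).\tag{4}$$

*Step 1: smoothing.* Fix $F$ and $\eta>0$. On the finite-dimensional space of test systems on $F$, define
$$J_\theta(\ell)=\eta\,\mathbb E\log\sum_{\theta'\in F}e^{[L(\theta,\theta')+\ell_{\theta\theta'}(x_\theta+\sigma g)]/\eta},\qquad \Phi(\ell)=\eta\log\sum_{\theta\in F}e^{J_\theta(\ell)/\eta}.$$
The function $\Phi$ is differentiable by dominated convergence, and $\Phi\ge V_F$. By (4), it has a minimizer $\ell$.

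Draw $\theta$ with probability proportional to $e^{J_\theta(\ell)/\eta}$, and draw $g$ independently. Then draw $\theta'$ with probability proportional to $e^{[L(\theta,\theta')+\ell_{\theta\theta'}(x_\theta+\sigma g)]/\eta}$. The derivative of $\Phi$ vanishes at $\ell$, which says that
$$\mathbb E\,\tilde\ell_{\theta\theta'}(x_\theta+\sigma g)=0\qquad\text{for every test system }\tilde\ell\text{ on }F.\tag{5}$$

*Step 2: a regular confusion.* Apply (5) to systems supported on one unordered pair. Constant functions show that the law of $(\theta,\theta')$ is symmetric. Linear functions then show that
$$Y:=x_\theta+\sigma\mathbb E[g\mid\theta,\theta']$$
is a symmetric function of $(\theta,\theta')$.

By Jensen's inequality, $Y-x_\theta\in\mathrm{SG}(\sigma)$ given $\theta$. Symmetry gives the same for $\theta'$. The log-density of $g$ given $(\theta,\theta')$ equals $-\|g\|_2^2/2$, plus an affine function, minus a log-sum-exp of affine functions. It is concave, so $(\theta,\theta',Y)$ is a regular $\sigma$-confusion.

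For real numbers $(u_j)_{j\in F}$, the value $\eta\log\sum_je^{u_j/\eta}$ exceeds their average under the weights $e^{u_j/\eta}$ by at most $\eta\log|F|$. Use this twice, and then use (5) with $\tilde\ell=\ell$:
$$V_F(\ell)\le\Phi(\ell)\le\mathbb EL(\theta,\theta')+2\eta\log|F|\le t+2\eta\log|F|.$$

*Step 3: compactness.* Orient each unordered pair in $\Theta$, and form the product of the compact sets $\{f:N_{\theta\theta'}(f)\le2t+2\}$. In this product, consider the closed sets $\{V_F\le t+\varepsilon\}$ for finite $F$ and $\varepsilon\in(0,1)$. They have the finite intersection property, by Step 2, (4), and extension by zero outside $F$. Tychonoff's theorem gives one system with $V_F\le t$ for every finite $F$.

A supremum of affine functions on $\mathbb R^d$ equals the supremum over a countable dense subfamily. Monotone convergence finishes the proof. ∎

## B Missing Proofs in Section 4

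### B.1 Proof of Theorem 1(a)

Assume that $\Gamma(\kappa\sigma)<\infty$, and take $\ell$ within $\varepsilon$ of the infimum. Each $q_\theta$ is convex, nonnegative and finite almost everywhere. It is therefore finite and continuous.

Apply Lindelöf's theorem to the open sets $\{q_\theta<u\}$ for each rational $u$. This gives a countable subfamily with the same pointwise infimum as $(q_\theta)_{\theta\in\Theta}$. Choosing its first $\varepsilon$-minimizer makes $\hat\theta$ measurable.

For the true parameter $\theta$, antisymmetry gives
$$2\rho(\hat\theta,\theta)\le q_{\hat\theta}(Y)+q_\theta(Y)\le2q_\theta(Y)+\varepsilon .$$
By Lemma 1, $\mathbb Eq_\theta(Y)\le\Gamma(\kappa\sigma)+\varepsilon$. Let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 1(b)

Take an $r$-separator whose value in Definition 2 is below $1/(3\kappa\sigma)$. Define the open sets
$$U_\theta=\{y:h_{A_\theta}(y-x_\theta)<1/2\}.$$
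Apply Lemma 1 to $e^{\lambda h_{A_\theta}}$ for $\lambda>0$. Together with (F2) and Chernoff's bound, it shows that with probability at least $1-\delta$,
$$h_{A_\theta}(\xi)\le\kappa\sigma\Big(w(A_\theta)+\sqrt{2\log(1/\delta)}\operatorname{rad}(A_\theta)\Big)<\frac{\sqrt2}{3}<\frac12 .$$
On this event $Y\in U_\theta$.

If $y\in U_\theta\cap U_{\theta'}$, then
$$\langle a(\theta,\theta'),x_{\theta'}-x_\theta\rangle=\langle a(\theta,\theta'),y-x_\theta\rangle+\langle a(\theta',\theta),y-x_{\theta'}\rangle<1,$$
so $\rho(\theta,\theta')\le r$. Cover $\bigcup_\theta U_\theta$ by countably many of these sets. Return the index of the first one that contains $Y$, or an arbitrary parameter if there is none. ∎

## C Missing Proofs in Section 5

We use Theorem 4, whose proof in Appendix D is independent of this appendix.

### C.1 Proof of Theorem 2

Fix $\theta_0\in\Theta$. For $\lambda\ge1$, let $\theta^{[\lambda]}=\theta_0+(\theta-\theta_0)/\lambda$, which lies in $\Theta$. If $a$ is an $r$-separator, then $a(\theta^{[\lambda]},\theta'^{[\lambda]})/\lambda$ is a $\lambda r$-separator. Hence
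$$s(\lambda r)\le s(r)/\lambda.\tag{6}$$

*Lower bound.* If $r>8R(\sigma)$, Markov's inequality shows that the problem is $(r,1/8)$-estimable. Theorem 4(b) gives $\sigma s(2r)\le C$, where we may take $C\ge1$. By (6), $\omega(\sigma)\le2Cr$. Thus $\omega(\sigma)\le16CR(\sigma)$.

*Upper bound.* Let $r>\omega(\sigma)$, and take an $r$-separator with $w(A_\theta)\le2/\sigma$ for all $\theta$. Set $\ell_{\theta\theta'}=0$ if $\rho(\theta,\theta')\le r$. If $2^jr<\rho(\theta,\theta')\le2^{j+1}r$ with $j\ge0$, set
$$\ell_{\theta\theta'}(y)=8r\Big\langle a(\theta^{[2^j]},\theta'^{[2^j]}),\ y-\frac{x_\theta+x_{\theta'}}2\Big\rangle .$$
The vector $a(\theta^{[2^j]},\theta'^{[2^j]})$ has inner product at least $2^j$ with $x_{\theta'}-x_\theta$. Writing $h_j$ for the support function of $A_{\theta^{[2^j]}}$, we obtain
$$q_\theta(x_\theta+\kappa\sigma g)\le r+r\sum_{j\ge0}\big(8\kappa\sigma h_j(g)-2^{j+1}\big)_+ .$$
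A set $A$ containing $0$ has $\operatorname{rad}(A)\le\sqrt{2\pi}\,w(A)$, because $w(A)\ge\mathbb E\langle a,g\rangle_+$ for each $a\in A$. So (F2) gives $\sigma^2\mathbb Eh_j(g)^2\le C$. Since $(u-t)_+\le u^2/(4t)$ for $t>0$, the series has expectation at most $C$. Therefore $R(\sigma)\le\Gamma(\kappa\sigma)\le Cr$.

*The symmetric case.* Let $(A,b)$ be feasible for $K(\sigma)$, and let $r>\max\{4b,2\sigma w(A)\}$. Since $(\theta'-\theta)/2\in\Theta$, every pair at distance greater than $r$ has
$$h_A(x_{\theta'}-x_\theta)\ge\|\theta'-\theta\|-2b>r/2 .$$
As $A=-A$, we can choose an $r$-separator with values in $(2/r)A\cup\{0\}$. Hence $\sigma s(r)\le1$, and so $\omega\le4K$.

Conversely, let $r>\omega(\sigma)$, and take an $r$-separator with $w(A_0)\le2/\sigma$. If $\|\theta\|>r$, then $h_{A_0}(tx_\theta)\ge1$ for every $t\in(r/\|\theta\|,1]$. Thus $\|\theta\|\le rh_{A_0}(x_\theta)$. The choice $b=r$ and $A=r(A_0\cup-A_0)$ is feasible and has $\sigma w(A)\le4r$. Hence $K\le5\omega$. ∎

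### C.2 Proof of Theorem 3

*Lower bound.* Fix a finite $F\subseteq\Theta$. Choose $\vartheta\in F$, as a function of $|g|$, to maximize $\||\vartheta|\wedge\sigma|g|\|$. Set
$$\zeta_i=\operatorname{sign}(g_i)\,(|\vartheta_i|\wedge\sigma|g_i|).$$
Solidity gives $\zeta\in\Theta$. The signs are independent of $|g|$, so
$$\mathbb Ee^{\langle u,\zeta\rangle}=\mathbb E\prod_i\cosh(u_i|\zeta_i|)\le\mathbb E\prod_i\cosh(\sigma u_i|g_i|)=e^{\sigma^2\|u\|_2^2/2}.$$
For an independent copy $\zeta'$, the triple $(\zeta,\zeta',\zeta+\zeta')$ is therefore a $\sigma$-confusion. By (2) and Jensen's inequality,
$$2R(\sigma)\ge\mathbb E\|\zeta-\zeta'\|\ge\mathbb E\|\zeta\|.$$
Let $F$ increase to a countable dense subset of $\Theta$.

*Upper bound.* Take a regular $\sigma$-confusion, and put $\xi=Y-\theta$ and $\xi'=Y-\theta'$. Then
$$|\theta-\theta'|\le(|\theta|+|\theta'|)\wedge(|\xi|+|\xi'|)\le\sum_{\vartheta\in(\theta,\theta')}\big(|\vartheta|\wedge|\xi|+|\vartheta|\wedge|\xi'|\big),\tag{7}$$
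where the sum has two terms. Given $(\theta,\theta')$, the variable $\sigma g_i$ is log-concave with mean $\xi_i$. By (F5), $\sigma|g_i|\ge|\xi_i|$ with conditional probability at least $1/e$. Hence, for $\vartheta=\theta$ or $\vartheta=\theta'$,
$$|\vartheta|\wedge|\xi|\le e\,\mathbb E\big[\,|\vartheta|\wedge\sigma|g|\ \big|\ \theta,\theta'\big].$$
Monotonicity and convexity of the norm give $\mathbb E\||\vartheta|\wedge|\xi|\|\le eB(\sigma)$. By symmetry, the same holds with $\xi'$. Thus (7) gives $\mathbb E\|\theta-\theta'\|\le4eB(\sigma)$.

Lemma 2 now yields $\Gamma(\sigma)\le4eB(\sigma)$ for every $\sigma$. Finally,
$$R(\sigma)\le\Gamma(\kappa\sigma)\le4eB(\kappa\sigma)\le4e\kappa B(\sigma).\qquad∎$$

### C.3 Proof of Proposition 1

Write $\tau(\theta)$ for the vector inside the norm in the statement. Clearly $G_1\le R$.

*Upper bound.* Let $V=d^{-1}\sum_je^{g_j^2/4}$, so that $V\ge1$ and $\mathbb EV=\sqrt2$. From $ie^{(g_i^*)^2/4}\le dV$ we get $g_i^*\le2\sqrt{V\log(ed/i)}$. Also $(|\theta|\wedge\sigma|g|)^*\le\theta^*\wedge\sigma g^*$. Therefore $B(\sigma)\le3\sup_\theta\|\tau(\theta)\|$, and Theorem 3 applies.

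*Lower bound.* Fix $\theta$, and put $t_i=\tau_i(\theta)/4$ for $i\le k=\lceil d/2\rceil$. Choose disjoint blocks of coordinates of sizes $n_i=\lceil\sqrt{d/i}/4\rceil$. They fit: all sizes equal one if $d\le16$, and otherwise $\sum_in_i\le k+\sqrt{dk}/2\le d$.

Independently in each block, place one entry $\pm t_i$ with uniform position and sign. The resulting vector $\vartheta$ lies in $\Theta$. Block $i$ has $m_i=2n_i$ possible labels. Since $m_i\ge2$ and $m_i\ge\sqrt{d/i}/2$, we have $m_i^6\ge ed/i$, and hence $t_i^2\le\frac12\sigma^2\log m_i$.

Under Gaussian noise, the likelihood ratio of each label against the zero signal has second moment $e^{t_i^2/\sigma^2}$. By Cauchy–Schwarz, any guess of the label is correct with probability at most
$$e^{t_i^2/(2\sigma^2)}/\sqrt{m_i}\le2^{-1/4}.$$
Let $\vartheta'$ be obtained by resampling the labels from the posterior given $Y$. A different label in block $i$ forces an entry of size at least $t_i$ in $\vartheta-\vartheta'$. Symmetry and convexity of the norm give
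$$2G_1(\sigma)\ge\mathbb E\|\vartheta-\vartheta'\|\ge(1-2^{-1/4})\,\|(t_1,\dots,t_k,0,\dots,0)\|\ge c\|\tau(\theta)\| .$$
The last step uses that $\tau(\theta)$ is nonincreasing and $k\ge d/2$. ∎

## D Missing Proofs in Section 6

### D.1 Proof of Theorem 4

Part (a) follows from (2) and Lemma 2 with $L=\rho$.

For (b), call a pair *far* if its distance exceeds $2r$. Apply (3) and Lemma 2 with $L$ the indicator of being far. The supremum in Lemma 2 is nonnegative, so Markov's inequality gives, for every $\theta$,
$$\mathbb P\Big(\sup_{\theta'\text{ far from }\theta}\ell_{\theta\theta'}(x_\theta+\sigma g)\ge0\Big)\le2\delta\le\tfrac14 .\tag{8}$$
For a far pair, $m(\theta,\theta'):=-\ell_{\theta\theta'}(x_\theta)$ is positive, since otherwise this probability would be at least $1/2$. Antisymmetry gives
$$m(\theta,\theta')+m(\theta',\theta)=\langle\nabla\ell_{\theta\theta'},x_{\theta'}-x_\theta\rangle .$$
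Define
$$a(\theta,\theta')=\frac{\nabla\ell_{\theta\theta'}}{m(\theta,\theta')+m(\theta',\theta)}$$
on far pairs, and $a=0$ elsewhere. This is a $2r$-separator.

If $\sigma\langle a(\theta,\theta'),g\rangle>1$, then $\ell_{\theta\theta'}(x_\theta+\sigma g)>m(\theta',\theta)>0$. Hence (8) implies
$$\mathbb P\big(\sigma h_{A_\theta}(g)>1\big)\le2\delta .$$
Applied to a single vector of $A_\theta$, this gives $\sigma\operatorname{rad}(A_\theta)\le1/z$, where $z$ is the $(1-2\delta)$-quantile of $N(0,1)$. For $\delta\le1/8$ we have $z\ge c\sqrt{\log(1/\delta)}$. Moreover, $\sigma h_{A_\theta}(g)$ has a median at most one, so (F2) gives $\sigma w(A_\theta)\le1+1/z$. Adding the two bounds proves $\sigma s_\delta(2r)\le C$. ∎

### D.2 Proof of Theorem 5(a)

Put $S=(2d)^{1/4}\sigma$, and let the learner add independent noise $Sg$ to $Y$. Let $\Lambda$ be the density of $\xi+Sg$ relative to $Sg$, and let $\xi'$ be an independent copy of $\xi$. The standard second-moment identity (Ingster and Suslina, 2003) and two uses of sub-Gaussianity give
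$$\mathbb E\Lambda(Sg)^2=\mathbb Ee^{\langle\xi,\xi'\rangle/S^2}\le\mathbb Ee^{\sigma^2\|\xi\|_2^2/(2S^4)}=\mathbb Ee^{\sigma\langle g,\xi\rangle/S^2}\le\mathbb Ee^{\|g\|_2^2/(4d)}=\Big(1-\frac1{2d}\Big)^{-d/2}\le2 .$$
Run a nearly optimal estimator for Gaussian noise of level $S$, and apply Cauchy–Schwarz. ∎

### D.3 Proof of Theorem 5(b)

**Construction.** We use the matrix lifting from phase retrieval (Candès, Strohmer and Voroninski, 2013). Fix $\eta\le1/2$ and an integer $D\ge\eta^{-4}$. The nuclear-norm unit ball of $\mathbb R^{D\times D}$ has width at most $2\sqrt D$. By (F4), there is a linear map $\mathcal G:\mathbb R^{D\times D}\to\mathbb R^m$, with $m\le CD/\eta^2$, such that
$$\big|\|\mathcal GM\|_2-\|M\|_F\big|\le\eta\qquad\text{whenever }\|M\|_*\le1 .$$
Duality of the nuclear and operator norms gives the first inequality below. Polarization, applied to $(M\pm N)/2$ with $\|N\|_*\le1$, gives the second:
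$$\|\mathcal G^*u\|_{\rm op}\le2\|u\|_2,\qquad\|\mathcal G^*\mathcal GM-M\|_{\rm op}\le6\eta\quad\text{for }\|M\|_*\le1.\tag{9}$$

Let $\alpha=c_0D^{3/4}$ and $\beta=c_0D^{1/4}$, where $c_0$ is a small universal constant. Define
$$\Theta=\{(\alpha\,\mathcal GM,\ \beta z):\ M=M^\top\succeq zz^\top,\ \operatorname{tr}M=1\}\subset\mathbb R^{m+D}.$$
This set is compact, and it is convex by the Schur complement criterion. The loss is $\|z-z'\|_2$.

**Gaussian noise.** Let $S\le\eta D^{1/4}$, and write $Y=(Y_1,Y_2)$ with noise $S(g_1,g_2)$. Let $\hat M$ be the symmetric part of $\mathcal G^*Y_1/\alpha$, and put $H=\hat M-M$.

For unit vectors $u,v$, the Gaussian variable $u^\top(\mathcal G^*g_1)v$ has variance $\|\mathcal G(uv^\top)\|_2^2\le4$. Taking a maximum over $1/4$-nets of the sphere gives $\mathbb E\|\mathcal G^*g_1\|_{\rm op}\le C\sqrt D$. By (9),
$$\mathbb E\|H\|_{\rm op}\le6\eta+CS\sqrt D/\alpha\le C\eta .$$
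Let $\Pi$ project onto the top $k=\lceil1/\eta\rceil<D$ eigenvectors of $\hat M$, and estimate $z$ by $\hat z=\Pi Y_2/\beta$. Since $zz^\top\preceq M$ and $\operatorname{tr}M=1$, Weyl's inequality gives
$$\|(I-\Pi)z\|_2^2\le\lambda_{k+1}(\hat M)+\|H\|_{\rm op}\le\frac1{k+1}+2\|H\|_{\rm op}.$$
The projection $\Pi$ is independent of $g_2$. Therefore
$$\mathbb E\|\hat z-z\|_2^2\le C\eta+kS^2/\beta^2\le C\eta .\tag{10}$$

**Sub-Gaussian noise.** Put $t=D^{-1/4}/2$ and $\tau=\sqrt{1-t^2}$. Let $(z,z')$ be a uniformly random pair of unit vectors with $\langle z,z'\rangle=\tau$. The pair is exchangeable. Given $z$, we have $z'=\tau z+tv$ with $v$ uniform on the unit sphere of $z^\perp$. Hence $\mathbb E[z'\mid z]=\tau z$ and
$$\mathbb E[z'z'^\top\mid z]=\lambda zz^\top+\nu I,\qquad\nu=\frac{t^2}{D-1},\qquad\lambda=\tau^2-\nu\in[0,1].$$
Define
$$\theta=(\alpha\,\mathcal G(zz^\top),\ \beta z),\qquad\theta'=(\alpha\,\mathcal G(z'z'^\top),\ -\beta z'),$$
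$$Y=\Big(\frac{\alpha}{1+\lambda}\,\mathcal G(zz^\top+z'z'^\top-\nu I),\ \ \frac{\beta(z-z')}{1-\tau}\Big).$$
Then $\theta,\theta'\in\Theta$, $\mathbb E[Y\mid z]=\theta$ and $\mathbb E[Y\mid z']=\theta'$. Conditioning on $\theta$ is the same as conditioning on $z$, and likewise for $\theta'$ and $z'$.

Fix $z$ and a unit vector $u\in\mathbb R^{m+D}$. By (9) and $t/(1-\tau)\le2/t$, the function $v\mapsto\langle u,Y\rangle$ is Lipschitz with constant at most
$$4\alpha t+2\beta/t=6c_0\sqrt D .$$
For small $c_0$, (F3) gives $Y-\theta\in\mathrm{SG}(1)$ conditionally on $\theta$. The same calculation applies given $\theta'$. Thus $(\theta,\theta',Y)$ is a $1$-confusion. Since $\rho(\theta,\theta')=\|z+z'\|_2\ge\sqrt2$, inequality (2) gives $R(1)\ge1/2$.

**Parameters.** Choose $\eta=c_1\varepsilon^2$, with $c_1\le1/2$ small enough that (10) is at most $\varepsilon^2$. Choose $D=\lfloor c_2\eta^2d\rfloor$, with $c_2$ small enough that $m+D\le d$, and pad with zero coordinates. If the constant $c$ in the statement is small enough, its hypothesis ensures that $D\ge c_2\eta^2d/2$ and
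$$\eta D^{1/4}\ge c\varepsilon^3d^{1/4}\ge1 .$$
In particular $D\ge\eta^{-4}$, as the construction requires, and (10) holds for every $S\le c\varepsilon^3d^{1/4}$. ∎
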